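# When are all cluster points of a nonmonotone adaptive trust region method stationary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone trust region method of Ahookhosh and Amini computes its radius from the curvature along a search direction, and its convergence theorem asserts that the gradients tend to zero. We determine when this is true for exact Hessians and a compact level set. For every memory $N\ge1$ and exact subproblem solutions, it is false for the steepest descent direction on a polynomial in two variables. It is also false for the Newton direction on a strictly convex polynomial if the angle condition is not enforced. In both examples, from an open set of starting points, the iterates approach the global minimizer and a nonstationary point alternately. Under the angle condition, we prove that the assertion is true for real analytic and, more generally, tame functions, provided that the function is convex, or the Newton direction is used, or curvature is measured by the absolute value of the Hessian. No bound of the step by a multiple of the gradient is assumed. Tameness cannot be replaced by $C^\infty$ smoothness, even for strictly convex functions of one variable.

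**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone technique; Adaptive radius; Global convergence; O-minimal structure

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is of class $C^2$. The notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $g=\nabla f$ and $H=\nabla^2f$, and $f_k,g_k,H_k$ are the values at $x_k$.
- $|H|=(H^2)^{1/2}$.

A trust region method obtains a trial step from
$$\min\ m_k(d)=g_k^Td+\tfrac12d^TH_kd,\qquad \|d\|\le\delta. \tag{1}$$
Shi and Guo [1] select a direction $q_k$ that satisfies the angle condition
$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|,\qquad \tau\in(0,1]\text{ fixed}, \tag{2}$$
and begin each iteration with the radius
$$\Delta_k=\frac{-g_k^Tq_k}{q_k^T\hat B_kq_k}\,\|q_k\|. \tag{3}$$
Here $\hat B_k$ is the model Hessian, shifted if necessary to make the denominator positive. Ahookhosh and Amini [2] combine (3) with the technique of Grippo, Lampariello and Lucidi [3], in which a trial value is compared with
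$$R_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}.$$
The choices $q_k=-g_k$ and $q_k=-H_k^{-1}g_k$ give their variants NMATR-G and NMATR-N, taken here with exact Hessians.

Theorem 3.4 of [2] asserts that $g_k\to0$. Its proof relies on the estimate
$$\|d_k\|\le c\|g_k\| \tag{4}$$
of [2, Lemma 3.1], but the constant obtained there depends on $k$. In fact (4) fails for $f(x)=x^4$, because (3) allows long steps wherever the curvature is small. This raises a question. Can such a radius throw the iterates out of every small neighbourhood of a minimizer, infinitely often?

The existing theory does not decide this. The bound (4) is a hypothesis in [3] and is common in the trust region literature that began with [4]. Dai [5] weakens it and obtains $\liminf\|g_k\|=0$. Toint [6] uses a different acceptance test, which accumulates predicted reductions. The Kurdyka–Łojasiewicz analysis of Qian and Pan [7] requires $R_k-f_{k+1}\ge c\|d_k\|^2$, which also forces the steps to vanish; see [8] for recent work in this direction.

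On the negative side, it is classical that Newton steps can be long near singular solutions [9]. Nonconvergence examples are known for trust region methods that accept any decrease [10] and for Newton-type methods on convex functions [11,12]. Polynomial counterexamples for other methods have been obtained by interpolation [13], and we use that idea too.

Our answer is summarized in Table 1. The positive entries rest on the fact that, near a stationary point of a tame function, the Newton equation has a short approximate solution. The polynomial counterexamples rest on a return map that sends an open set into a thin cusp at the minimizer, where the radius stays near one.

**Table 1.** Does $g_k\to0$ always hold, for $N\ge1$ and a compact level set?

| Variant | convex $C^\infty$ | convex tame | tame |
|---|---|---|---|
| NMATR-G | no | yes | no |
| NMATR-N, (2) holding at every iteration | no | yes | yes |
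| NMATR-N, (2) not enforced | no | no | no |
| any $q_k$ satisfying (2), with $\lvert H_k\rvert$ in (3) | no | yes | yes |

Section 2 states the algorithm and its basic properties. Section 3 proves the positive entries, and Section 4 proves the negative ones. Section 5 concludes.

## 2. The algorithm

We set the stopping tolerance to zero and consider runs that do not terminate.

**Algorithm 2.1.**

*Step 1.* Choose $x_0$, $\mu,\rho\in(0,1)$ and an integer $N\ge0$. Set $k=0$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Choose $q_k\neq0$ satisfying (2), and choose $C_k\in\{H_k,|H_k|\}$. Put $\hat B_k=C_k+iI$, where $i$ is the least nonnegative integer with $q_k^T\hat B_kq_k>0$. Set $\delta=\Delta_k$.

*Step 4.* Compute a trial step $d_k$ for (1), and put $\mathrm{pred}_k=-m_k(d_k)$.

*Step 5.* If $R_k-f(x_k+d_k)<\mu\,\mathrm{pred}_k$, replace $\delta$ by $\rho\delta$ and go to Step 4.

*Step 6.* Set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step 2.

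The method of [2] has $C_k=H_k$. The option $C_k=|H_k|$ changes only the radius, not the model. We make two assumptions.

**(H1)** The level set $L_0=\{x:f(x)\le f_0\}$ is compact.

**(H2)** For some $\beta\in(0,\frac12]$, every trial step satisfies $\|d_k\|\le\delta$ and
$$\mathrm{pred}_k\ge\beta\|g_k\|\min\{\delta,\|g_k\|/\|H_k\|\}.$$

Exact solutions of (1) satisfy (H2). The next two lemmas are standard in substance [3,5].

**Lemma 2.1.** Under (H1) and (H2), every inner loop is finite, $x_k\in L_0$, and $R_k$ decreases to a limit $\bar f$. There is $\kappa>0$ such that the accepted steps satisfy
$$R_k-f_{k+1}\ge\mu\,\mathrm{pred}_k\ge\mu\kappa\|g_k\|^2. \tag{5}$$
Moreover, $\min_{k\le j\le k+N}\|g_j\|\to0$.

**Proof.** Let $M\ge1$ bound $\|g\|$ and $\|H\|$ within distance one of $L_0$, and suppose $x_k\in L_0$. After a shift, the Rayleigh quotient of $\hat B_k$ at $q_k$ lies in $(0,1]$. Without a shift it is at most $M$. Hence $\Delta_k\ge\tau\|g_k\|/M$.

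If $\delta\le\beta(1-\mu)\|g_k\|/M$, then
$$|f(x_k+d_k)-f_k-m_k(d_k)|\le M\delta^2\le(1-\mu)\mathrm{pred}_k,$$
so the step is accepted. The accepted radius is therefore at least $\min\{\tau,\rho\beta(1-\mu)\}\|g_k\|/M$, which gives (5). By induction $R_{k+1}\le R_k\le f_0$ and $x_{k+1}\in L_0$.

Finally, $R_{k+N+1}=f_{j+1}$ for some $j\in[k,k+N]$. For this $j$ we have $\mu\kappa\|g_j\|^2\le R_k-R_{k+N+1}\to0$. □

In particular, the method terminates for every positive tolerance, and $g_k\to0$ when $N=0$. What remains in question is the behaviour of the other $N$ iterates in each window.

**Lemma 2.2.** Assume (H1) and (H2). Suppose that $d_k\to0$ along every subsequence on which $\mathrm{pred}_k\to0$. Then $f_k\to\bar f$, $g_k\to0$ and $d_k\to0$.

**Proof.** Suppose $k_i\to\infty$ and $f_{k_i}\to\bar f$. By (5), $\mathrm{pred}_{k_i-1}\to0$, so $d_{k_i-1}\to0$. Uniform continuity of $f$ on $L_0$ then gives $f_{k_i-1}\to\bar f$.

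Choose $l(k)\in[k-N,k]$ with $f_{l(k)}=R_k$. Repeating the preceding argument yields $f_{l(k)-j}\to\bar f$ for $j=0,\dots,N$. Every $k$ equals $l(k+N)-j$ for one of these $j$, so $f_k\to\bar f$. The other assertions follow from (5) and the hypothesis. □

## 3. Convergence analysis

We call $f$ *tame* if its restriction to each closed ball is definable in an o-minimal expansion of the real field. Real analytic functions and semialgebraic functions are tame. We use the following facts from [14].

- Derivatives of definable functions are definable, and so are sets described by first-order formulas in definable data.
- A definable function on $(0,t_0)$ is $C^1$, and either constant or strictly monotone, on some interval $(0,t_1)$.
- If $x^*$ lies in the closure of a definable set, some definable curve in that set tends to $x^*$.

The next lemma is a vector-valued analogue of the Bochnak–Łojasiewicz inequality $|h(x)|\le c\|x\|\|\nabla h(x)\|$ for analytic $h$ with $h(0)=0$ [15]. Like that inequality, it is proved by curve selection.

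**Lemma 3.1.** Let $f$ be tame, $g(x^*)=0$ and $\eta>0$. For every $x$ sufficiently near $x^*$ there is a vector $w$ with
$$\|w\|\le\|x-x^*\|,\qquad \|H(x)w-g(x)\|\le\eta\|g(x)\|. \tag{6}$$

**Proof.** Take $x^*=0$. The set $Z$ of points in the open unit ball for which no such $w$ exists is definable, and $g\ne0$ on $Z$. Suppose that $0$ is in its closure. Then there is a definable $C^1$ curve $\gamma:(0,t_0)\to Z$, which we may parametrize so that $\|\gamma(t)\|=t$.

Consider first any definable $C^1$ curve $c$ with $c(t)\ne0$ and $c(t)\to0$ as $t\downarrow0$. For small $t$ we have $c'(t)\ne0$, and $c'/\|c'\|$ tends to a unit vector $e$. Since $e^Tc'\ge\|c'\|/2$ for small $t$, the length $\ell_c(t)=\int_0^t\|c'\|$ is finite. Integration gives $c(t)=\ell_c(t)(e+o(1))$. Thus
$$\ell_c=(1+o(1))\|c\|,\qquad c=\ell_c\,\frac{c'}{\|c'\|}+o(\|c\|). \tag{7}$$

For $c=\gamma$, this gives $\ell_\gamma(t)=(1+o(1))t$. The function $\|\gamma'\|$ has a limit in $[0,\infty]$, and this limit must therefore be $1$.

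Now take $c=g\circ\gamma$. Its derivative $c'=H(\gamma)\gamma'$ is bounded near $0$. Either $\|c'\|$ has a positive limit, or it tends to zero and is increasing near $0$. In both cases
$$\ell_c(t)\le(1+o(1))\,t\,\|c'(t)\|.$$
The vector $\tilde w=\ell_c\gamma'/\|c'\|$ therefore has norm at most $(1+o(1))t$. By (7), $H(\gamma)\tilde w=c+o(\|c\|)$.

Multiplying $\tilde w$ by $\min\{1,t/\|\tilde w\|\}$, which tends to $1$, gives (6) at $\gamma(t)$ for small $t$. This contradicts $\gamma(t)\in Z$. □

**Lemma 3.2.** Let $f$ be tame and $g(x^*)=0$. Suppose that $q_k$ satisfies (2) and that

(a) $C_k=|H_k|$, or

(b) $C_k=H_k$ and $H_kq_k=-g_k$.

If $x_k$ lies in a sufficiently small neighbourhood of $x^*$, depending only on $f$ and $\tau$, then
$$\Delta_k\le\frac6\tau\|x_k-x^*\|. \tag{8}$$

**Proof.** We drop the index $k$. Put $r=\|x-x^*\|$, $u=q/\|q\|$ and $\chi=-g^Tu/\|g\|\ge\tau$. Take $w$ from Lemma 3.1 with $\eta=\tau/2$. Then
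$$|u^THw|\ge\tfrac12\chi\|g\|,\qquad \|Hw\|\le\tfrac32\|g\|.$$

In case (a), the Cauchy–Schwarz inequality in an eigenbasis of $H$ gives
$$\tfrac14\chi^2\|g\|^2\le(u^T|H|u)(w^T|H|w)\le(u^T|H|u)\,\|w\|\,\|Hw\|.$$
Hence $u^T|H|u\ge\chi^2\|g\|/(6r)>0$. No shift is made, and $\Delta=\chi\|g\|/(u^T|H|u)\le6r/\chi$.

In case (b), $q^THq=-g^Tq>0$, so $\Delta=\|q\|$. Also $|u^THw|=|g^Tw|/\|q\|\le r\|g\|/\|q\|$. Therefore $\Delta\le2r/\chi$. □

**Theorem 3.3.** Let $f$ be tame, and assume (H1) and (H2). Suppose that at every iteration of Algorithm 2.1 at least one of the following holds:

(i) $H_k\succeq0$;

(ii) $H_kq_k=-g_k$;

(iii) $C_k=|H_k|$.

Then, for every $N\ge0$, we have $g_k\to0$ and $x_{k+1}-x_k\to0$, and $f_k$ converges. If $L_0$ contains only finitely many stationary points, then $x_k$ converges.

**Proof.** In case (i), $H_k=|H_k|$. Thus every iteration falls under (a) or (b) of Lemma 3.2.

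Take a subsequence with $\mathrm{pred}_k\to0$. By (5), $g_k\to0$ along it. Each of its subsequences has a further subsequence converging to a stationary point $x^*$, and there $\|d_k\|\le\Delta_k\to0$ by (8). Hence Lemma 2.2 applies.

The cluster set of a bounded sequence with vanishing steps is connected, which proves the last assertion. □

**Remark 3.1.** The hypothesis can always be arranged: use the Newton direction when it exists and satisfies (2), and otherwise use $q_k=-g_k$ with $C_k=|H_k|$. This does not impose (4). On $f(x)=x^4$ the rule takes full Newton steps, and $|d_k|/|g_k|\to\infty$.

**Remark 3.2.** Suppose that (1) is solved exactly and that all stationary points in $L_0$ are nondegenerate. Then Lemma 2.2 applies without tameness and without (i)–(iii). Indeed, near a point with positive definite Hessian, $\Delta_k=O(\|g_k\|)$. Near a point with a negative eigenvalue, $\mathrm{pred}_k\ge c\|d_k\|^2$. Any counterexample must therefore involve a degenerate stationary point.

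## 4. Nonconvergence analysis

Throughout this section $C_k=H_k$, and (1) is solved exactly. When $H_k\succ0$, the first trial step of NMATR-N is the Newton step.

We first show that tameness cannot be dropped and that the last assertion of Lemma 2.1 is sharp. In one variable all directions satisfying (2) give the same radius.

**Theorem 4.1.** For each $N\ge1$ there is a coercive, strictly convex $f\in C^\infty(\mathbb R)$, with minimizer $0$, such that the following holds. For every $\mu,\rho\in(0,1)$, some run of Algorithm 2.1 has the cluster points $0,1,\dots,N$ and visits their neighbourhoods cyclically.

**Proof.** Put $f(0)=0$. On $[0,\infty)$ choose a smooth $f'$ that vanishes to infinite order at $0$, has $f''>0$ on $(0,\infty)$, and satisfies $\int_0^1f'\ge\frac12$. Require also that
$$f'(x)=\sqrt{2x-1}\ \text{ near }1,\qquad f'(x)=ie^{x-i}\ \text{ near }i=2,\dots,N.$$
These requirements are compatible because the prescribed values $f'(i)=i$ increase.

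For $s>0$ define
$$\psi(s)=\frac{\cos^2(\pi\log_2s)}{N+3s/2}+\frac{\sin^2(\pi\log_2s)}{s^2},\qquad f'(-s)=-\exp\Big(-\int_s^1\psi\Big).$$
For small $s$ the integral is at least $c/s$, and each derivative of $\psi$ is bounded by a power of $1/s$. Hence $f$ is $C^\infty$. Also $f''(-s)=\psi(s)|f'(-s)|>0$, so $f$ is strictly convex and coercive.

For $t=2^{-j}$ with $j$ large, Newton's method gives
$$N+t\mapsto N-1+t\mapsto\dots\mapsto1+t\mapsto-t\mapsto N+t/2.$$
At $i+t$, the predicted reduction tends to $i/2$ and the actual reduction tends to $f(i)-f(i-1)\ge i/2$. These steps are therefore accepted.

At $-t$, the predicted reduction is $O(e^{-c/t})$, and the point $N+t$ is still in the memory. Since $f(N+t)-f(N+t/2)\sim Nt/2$, this step is accepted too. It remains to start at $N+2^{-j}$ with $j$ large. □

We now construct the polynomial examples. Write $x=(X,Y)$ and $W=X-Y$. We treat two cases together.

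- **Case G** is NMATR-G, with
$$F=\tfrac14(X^2+2XY-11Y^2)^2+Y^4.$$
- **Case N** is NMATR-N with (2) not enforced, with
$$F=\tfrac12W^2+Y^4+W^4Y+9W^6Y^2.$$

The first lemma describes the step away from the minimizer.

**Lemma 4.2.** In each case there are a unit vector $v=(v_1,v_2)$ with $v_1\ne0$, a vector $b_0$, and numbers $\omega_*>0$ and $\sigma\ne0$ with the following property. For every polynomial $f=F+O(\|x\|^{10})$, the first trial point from $(s,\omega s^2)$ is
$$v+sb_0+\sigma(\omega-\omega_*)v+O\big(s^2+|\omega-\omega_*|^2\big) \tag{9}$$
as $s\downarrow0$ and $\omega\to\omega_*$. Its predicted reduction is $O(s^2)$.

**Proof.** *Case G.* At $(1,0)$ we have
$$\nabla F=\begin{pmatrix}1\\1\end{pmatrix},\qquad \nabla^2F=\begin{pmatrix}3&3\\3&-9\end{pmatrix},\qquad \partial_Y\nabla^2F=\begin{pmatrix}6&-18\\-18&-66\end{pmatrix}.$$
Thus $\nabla F^T\nabla^2F\,\nabla F$ vanishes there, and its $Y$-derivative is $144-96=48$.

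At $(s,\omega s^2)$ write $g=s^3\bar g$ and $H=s^2\bar H$. Then $\bar g$ and $\bar H$ are polynomial in $(s,\omega)$, and they equal $\nabla F(1,\omega s)$ and $\nabla^2F(1,\omega s)$ up to $O(s^6)$. In particular
$$\bar g^T\bar H\bar g=48\omega s+O(s^2)>0.$$
No shift is made, and the radius
$$\Delta(s,\omega)=\frac{s\|\bar g\|^3}{\bar g^T\bar H\bar g}$$
is analytic near $(0,\omega_*)$. It satisfies $\Delta(0,\omega)=\omega_*/\omega$, where $\omega_*=\sqrt2/24$.

The matrix $\bar H$ has analytic eigenvalues $\nu_-<0<\nu_+$ and analytic orthonormal eigenvectors $e_-,e_+$. At $s=0$ we take $e_-=v$, the unit vector in the direction $(1,-2-\sqrt5)$. Then $\bar g^Te_-<0$.

Divide the model by $s^2$ and write $d=\alpha_-e_-+\alpha_+e_+$. The optimality equations on the boundary are
$$(\nu_\pm+\lambda)\alpha_\pm=-s\,\bar g^Te_\pm,\qquad \alpha_-^2+\alpha_+^2=\Delta^2.$$
At $s=0$ they have the solution $(\alpha_-,\alpha_+,\lambda)=(\Delta,0,-\nu_-)$, and the Jacobian there is nonsingular. This solution therefore continues analytically. For $s>0$ it has $\nu_-+\lambda>0$, so it gives the unique global solution of (1).

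The trial point is thus analytic in $(s,\omega)$ and equals $(\omega_*/\omega)v$ at $s=0$. Its first derivatives at $(0,\omega_*)$ do not depend on $f-F$. This proves (9). Since $d$ is bounded, the predicted reduction is $O(s^2)$.

*Case N.* Newton's method is affine invariant, so we compute in the coordinates $(W,Y)$. At $W=s(1-\omega s)$, $Y=\omega s^2$,
$$f_W=W+O(s^5),\qquad f_Y=W^4+O(s^6),$$
$$f_{WW}=1+O(s^4),\qquad f_{WY}=4W^3+O(s^7),\qquad f_{YY}=12Y^2+O(s^6).$$
The Hessian is positive definite, and the Newton step is
$$d_Y=\frac{3W^4+O(s^6)}{12Y^2+O(s^6)}=\frac{(1-\omega s)^4}{4\omega^2}+O(s^2),\qquad d_W=-W+O(s^3).$$
In the original coordinates the trial point is
$$(\omega_*/\omega)^2(1-\omega s)^4v+O(s^2),\qquad v=(1,1)/\sqrt2,\quad\omega_*=2^{-3/4}.$$
This has the form (9). The predicted reduction is $-\frac12g^Td=O(s^2)$. □

Since $\sigma\neq0$ and $v_1\ne0$, we can fix $\xi\in\mathbb R$ so that the vector $b=b_0+\sigma\xi v$ satisfies
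$$v^Tb>0,\qquad b_1\ne0. \tag{10}$$
The next lemma provides the step back to the minimizer.

**Lemma 4.3.** In each case there is a polynomial $Q=\frac12\|x\|^2+O(\|x-v\|^3)$ with the following property. If $a>0$ and $f$ is a polynomial with $f=aQ+O(\|x-v\|^6)$, then the first trial point $\Psi(u)$ from $v+u$ satisfies
$$\Psi_1=\frac{u_1}{2b_1}+O(\|u\|^2),\qquad \Psi_2=\omega_*\Psi_1^2+\xi\Psi_1^3+O(\|u\|^4). \tag{11}$$

**Proof.** For $H\succ0$, the first trial step $d(g,H)$ is unchanged when $g$ and $H$ are multiplied by the same positive number. We claim that it is analytic near $(v,I)$ and that
$$d(g,I+E)=-g+Eg+O(\|E\|^2). \tag{12}$$
This is clear in Case N.

In Case G, the inequalities
$$\|H^{-1}g\|\ge\frac{g^TH^{-1}g}{\|g\|}\ge\frac{\|g\|^3}{g^THg}$$
show that $d=-(H+\lambda I)^{-1}g$, where $\lambda\ge0$ is determined by $\|d\|=\|g\|^3/(g^THg)$. By the implicit function theorem, $\lambda$ is analytic. It is nonnegative and vanishes at $E=0$, so $\lambda=O(\|E\|^2)$. This proves the claim.

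Changing $f$ by $O(\|u\|^6)$ changes $\Psi$ by $O(\|u\|^4)$. We may therefore take $f=Q$, where
$$Q(v+u)=\tfrac12\|v+u\|^2+Q_3(u)+Q_4(u)+Q_5(u)$$
and $Q_j$ is homogeneous of degree $j$.

By (12), $\Psi(0)=0$ and the linear part of $\Psi$ is $\nabla\partial_vQ_3$. For $j=2,3$, the part of degree $j$ is $\nabla\partial_vQ_{j+2}$ plus terms that depend only on $Q_3,\dots,Q_{j+1}$.

A directional derivative maps the forms of degree $j+1$ onto the forms of degree $j$. Choose $Q_3$ with $\partial_vQ_3=u_1^2/(4b_1)$. This gives the required linear parts.

For $j=2,3$, the part of degree $j$ of $\omega_*\Psi_1^2+\xi\Psi_1^3$ also depends only on $Q_3,\dots,Q_{j+1}$. Since $\partial_{u_2}\partial_v$ maps the forms of degree $j+2$ onto those of degree $j$, we can choose $Q_4$ and then $Q_5$ so that the second relation in (11) holds. □

We next join the two local descriptions.

**Lemma 4.4.** In each case there are $a>0$ and a coercive polynomial $f$, positive away from the origin, such that
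$$f=F+O(\|x\|^{10}),\qquad f=aQ+O(\|x-v\|^{10}).$$
In Case N, $f$ can be chosen with $\nabla^2f(x)\succ0$ for all $x\ne0$.

**Proof.** By Hermite interpolation, derivatives up to order nine can be prescribed at $0$ and $v$. Fix a linear operator $T$, with values in a finite-dimensional space of polynomials, such that $Th$ matches these derivatives of $h$ and depends only on them.

*Case G.* Take $a=1$ and any polynomial $P$ with the required derivatives. The quartic $F$ is positive definite and $Q(v)=\frac12$. Hence $P>0$ in a punctured neighbourhood of $0$ and in a neighbourhood of $v$. For $2L\ge\max\{10,\deg P\}$ and large $M$, the polynomial
$$f=P+M\|x\|^{2L}\|x-v\|^{10}$$
has the stated properties.

*Case N.* We first construct a smooth convex function on $K=\{\|x\|\le3\}$. Near the origin, $F_{WW}=1+o(1)$ and
$$F_{YY}-F_{WY}^2/F_{WW}=12Y^2+(2+o(1))W^6.$$
Thus $\nabla^2F\succeq c\|x\|^6I$ near $0$. For large $M$, the function $\tilde F=F+M\|x\|^{10}$ satisfies a bound of this form on all of $K$.

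The function
$$S(x)=\sqrt{1+\|x-v\|^2}+v^T(x-v)-\tfrac12$$
has positive definite Hessian, agrees with $Q$ to second order at $v$, and satisfies $S(0)=\sqrt2-\frac32<0$. Add $Q-S$ multiplied by a cutoff at scale $r$ around $v$. This changes the Hessian by $O(r)$. For small $r$ we obtain a smooth $\tilde Q$ with positive definite Hessian, equal to $Q$ near $v$ and negative at $0$.

Choose $a>0$ with $a/2>\tilde F(v)$. Then $\tilde F>a\tilde Q$ at $0$ and $\tilde F<a\tilde Q$ at $v$. Let $\zeta$ be a smooth convex function equal to $|t|$ outside a sufficiently small interval around $0$, and put
$$h=\tfrac12\big(\tilde F+a\tilde Q+\zeta(\tilde F-a\tilde Q)\big).$$
Then $h=\tilde F$ near $0$ and $h=aQ$ near $v$. Its Hessian dominates a convex combination of $\nabla^2\tilde F$ and $a\nabla^2\tilde Q$. Hence $\nabla^2h\succeq c'\|x\|^6I$ on $K$ for some $c'>0$.

Approximate $h$ in $C^9(K)$ by a polynomial $P_0$, and put $P=P_0+T(h-P_0)$. The difference $P-h$ is arbitrarily small in $C^9(K)$, and its derivatives up to order nine vanish at $0$ and $v$. By Taylor's theorem we can arrange that $\nabla^2P\succeq\frac12c'\|x\|^6I$ on $K$.

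Finally, put
$$\phi_L=(\|x\|/2)^{2L},\qquad f=P+\phi_L-T\phi_L,\qquad L\ge5.$$
The polynomials $T\phi_L$ have bounded degree and vanish to order ten at $0$. They tend to zero as $L\to\infty$, because $\|v\|<2$. Since $\phi_L$ is convex, $\nabla^2f\succ0$ on $K\setminus\{0\}$ for large $L$. Outside $K$,
$$\nabla^2\phi_L\succeq\tfrac L2(\|x\|/2)^{2L-2}I,$$
which dominates the Hessians of $P$ and $T\phi_L$ for large $L$. Thus $f$ is strictly convex with minimum $f(0)=0$, and it is therefore coercive. □

**Theorem 4.5.** For each of the two methods below, there are a coercive polynomial $f$ on $\mathbb R^2$, with unique global minimizer $0$, and a nonstationary point $v$ with the following property. For every $N\ge1$ and $\mu,\rho\in(0,1)$, there is a nonempty open set of starting points from which no trial step is rejected and
$$x_{2j}\to v,\qquad x_{2j+1}\to0.$$
The methods, both with exact Hessians and exact subproblem solutions, are:

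(a) NMATR-G;

(b) NMATR-N with (2) not enforced.

In (b), $f$ is strictly convex and every $H_k$ is positive definite.

**Proof.** Take $f$ from Lemma 4.4, so that $g(v)=av\ne0$. Let $V_t$ be the open ball with centre $v+tb$ and radius $t^{3/2}$. Suppose $x_k\in V_t$, with $t>0$ small. All estimates below are uniform over $V_t$.

By (11), the first trial point is $(s,\omega s^2)$, where
$$s=t/2+O(t^{3/2}),\qquad \omega=\omega_*+\xi s+O(s^2).$$
As $t\to0$, the actual and the predicted reduction both tend to $a/2$. Since $R_k\ge f_k$ and $\mu<1$, this point is accepted as $x_{k+1}$.

By (9), the first trial point from $x_{k+1}$ is
$$z=v+sb+O(s^2)\in V_s,$$
and its predicted reduction is $O(t^2)$. Because $N\ge1$, we have $R_{k+1}\ge f_k$. Taylor expansion at $v$ gives
$$R_{k+1}-f(z)\ge f_k-f(z)=\tfrac12a(v^Tb)\,t+O(t^{3/2}).$$
By (10), this exceeds the predicted reduction for small $t$. Hence $x_{k+2}=z$.

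Choose $t_0$ so that these conclusions, and $0<s<\frac34t$, hold for all $t\le t_0$. Induction then proves the theorem for every $x_0\in V_{t_0}$. □

In (a), condition (2) holds with $\tau=1$, the level set is compact, and the matrices $H_k$ are bounded. Thus Lemmas 3.1 and 3.2 and Theorems 3.3 and 3.4 of [2] fail as stated.

The example in (b) does not depend on the adaptive radius.

**Corollary 4.6.** On the strictly convex polynomial of Theorem 4.5(b), and for every $N\ge1$, each of the following methods has the nonstationary cluster point $v$ from an open set of starting points.

(a) A trust region method with exact Hessians, exact steps and initial radius at least $2$, which accepts the step and does not reduce the radius whenever $R_k-f(x_k+d_k)\ge\mu'\mathrm{pred}_k$, for a fixed $\mu'\in(0,1)$.

(b) Newton's method with the nonmonotone Armijo search of [3], with first trial step length one, Armijo parameter $\gamma\in(0,\frac12)$, and no safeguard on the direction.

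**Proof.** For small $t_0$, all steps in the proof of Theorem 4.5(b) are Newton steps of length less than $2$. They satisfy $-g_k^Td_k=2\,\mathrm{pred}_k$. Apply the theorem with $\mu=\mu'$ in (a) and $\mu=2\gamma$ in (b). Both methods then generate the same sequence as NMATR-N. □

## 5. Conclusions

With exact Hessians and memory $N\ge1$, a curvature-based radius can move the iterates a fixed distance away from a degenerate global minimizer infinitely often. This happens on polynomials and from open sets of starting points.

For tame functions with a compact level set, the angle condition prevents it under any one of three conditions: convexity, the Newton direction, or the use of $|H_k|$ in the radius. In these cases the estimate (8) takes the place of the classical hypothesis (4). The examples show that tameness and the angle condition cannot be dropped, and that the three conditions cannot simply be omitted.

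We have not treated quasi-Newton matrices. We also leave open whether the whole sequence in Theorem 3.3 converges when the stationary points are not isolated.
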